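# Win Statistics with Equivalence Margins without Common Censoring or Censoring Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Win statistics compare two trial arms on prioritized event times up to a horizon $\tau$. The inverse-probability-of-censoring weighting (IPCW) theory of Cui, Huang, Dong, Uozumi and Tian allows equivalence margins. It requires one censoring time shared by all endpoints and a positive probability of follow-up to $\tau$. We remove both requirements, assuming that the vector of censoring times is independent of the event times and that a positive fraction of patients would remain event-free at $\tau$. We give a finite-sample error bound for a plug-in estimator that needs no tuning or censoring model. For event times with bounded joint densities and margins at most $\tau/2$, this bound is the minimax rate for every joint censoring distribution, and root-$N$ estimation is possible if and only if an explicit integral is finite. When it is finite, the estimator is asymptotically normal and half-sampling consistently estimates its limit law. Examples show that positive margins can restore the root-$N$ rate at the end of follow-up, and that inducing a common censoring time can cost a power of $N$.

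## 1 Introduction

Many trials record several event times of unequal importance, such as death and disease progression. A prioritized comparison pairs a treated patient with a control patient and examines the endpoints in order of importance until one separates the pair. Let $\pi_t$ and $\pi_c$ be the probabilities that the treated and the control patient wins. The usual summaries [1–3] are:

- Win ratio: $WR=\pi_t/\pi_c$.
- Net benefit: $NB=\pi_t-\pi_c$.
- Win odds: $WO=(1+NB)/(1-NB)$.

Cui et al. [4] truncate the event times at $\tau$ and count a difference of at most $\zeta_l$ on endpoint $l$ as a tie. They prove that IPCW estimators of the resulting win probabilities are asymptotically normal. Two assumptions limit this result.

First, all endpoints must share one censoring time. As Cui et al. point out, this fails in oncology, where survival and progression are censored at different dates. They suggest censoring every endpoint at the earliest censoring time. This discards data and is possible only if that time is always known.

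Second, the probability of remaining uncensored at $\tau$ must be positive. With staggered entry this probability tends to zero as $\tau$ approaches the duration of the study, and the weights for the lower-priority endpoints diverge.

Later work improves precision and allows censoring to depend on covariates, through conditional tie weighting [5], doubly robust estimation with margins [6] and efficient one-step estimation [7]. All three papers retain both assumptions. The end of follow-up has been studied for Kaplan–Meier functionals of a single endpoint [8, 9], for the restricted mean survival time [10], and, through tail models, for pairwise comparisons [11]. Slow rates caused by vanishing observation probabilities are also known in causal inference [12, 13]. For endpoint-specific censoring, the classical theory of joint survival estimators [14, 15] concerns rectangles on which the probability of being at risk is bounded away from zero.

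In this paper we drop both assumptions together. We keep independence between censoring and event times, and we require a positive event-free probability at $\tau$. Section 2 presents the estimator and its error bound, which is minimax under bounded joint densities and margins at most $\tau/2$. Section 3 gives the inference procedure and the exact condition for root-$N$ estimation in that model. Section 4 contains examples and Section 5 a discussion. Proofs are in the Supplementary Material.

## 2 Proposed Estimators of Win Probabilities

In arm $a\in\{t,c\}$, let $T^{(a)}\in(0,\infty]^L$ be the event times in order of priority, and let $C^{(a)}\in(0,\infty]^L$ be their censoring times. We omit the arm label when a formula applies to either arm. The arms are independent, and in arm $a$ we observe $N_a$ independent copies of
$$X_l=T_l\wedge\tau\wedge C_l,\qquad \delta_l=I(T_l\wedge\tau\le C_l),\qquad l=1,\dots,L.$$
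Put $N=N_t+N_c$. Throughout, we assume in each arm:

**(A1)** The vectors $C$ and $T$ are independent.

**(A2)** $P(T_1\ge\tau,\dots,T_L\ge\tau)\ge\kappa>0$.

The joint law of $C$ is unknown and unrestricted. Condition (A2) concerns the event times only.

Outcomes $y,y'$ are tied on endpoint $l$ if $|y_l\wedge\tau-y_l'\wedge\tau|\le\zeta_l$, where $\zeta_l\ge0$. Let $h_t(y,y')$ indicate that some endpoint is untied and that the first such endpoint is larger in $y$. Put $h_c(y,y')=h_t(y',y)$ and $h=(h_t,h_c)$. The estimand of [4] is
$$\pi=(\pi_t,\pi_c)=E\,h(T^{(t)},T^{(c)}).$$

### 2.1 Estimating win probabilities from event patterns

A *pattern* is a pair $u=(S,s)$ with $\emptyset\ne S\subseteq\{1,\dots,L\}$ and $s\in(0,\tau)^S$. A patient has the pattern $(S,T_S)$ whenever $T_l<\tau$ for all $l\in S$. This pattern is *observed* if also $T_l\le C_l$ for all $l\in S$.

Let $\mu$ be the measure on patterns whose $S$-component is the law of $T_S$ restricted to $(0,\tau)^S$. A subscript $+$ on a measure adds a unit mass at the empty pattern. Thus $\mu_+$ has total mass at most $2^L$.

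Identify $u$ with the vector equal to $s$ on $S$ and to $\infty$ elsewhere, and define
$$\Delta_uf=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f\{(U,s_U)\}.$$
Suppose $f(y)$ depends only on $y\wedge\tau$. By Möbius inversion, $f(T)$ is the sum of $\Delta_uf$ over the patient's patterns, including the empty one. Applying this in both arguments of $h$ gives
$$\pi=\iint k(u,u')\,\mu_+^{(t)}(du)\,\mu_+^{(c)}(du'),\qquad k(u,u')=\Delta_u\Delta_{u'}h.\tag{1}$$
Note that $|k|\le4^L$.

For $u=(S,s)$, put
$$\bar F(u)=P(T_l\ge s_l,\ l\in S),\qquad G(u)=P(C_l\ge s_l,\ l\in S),\qquad\sigma(u)=(-1)^{|S|}.$$
Write $(U,s')\prec(S,s)$ if $\emptyset\neq U\subseteq S$ and $s'_l<s_l$ for all $l\in U$. Inclusion–exclusion gives
$$\bar F(u)=1+\int_{v\prec u}\sigma(v)\,\mu(dv).$$
Define the hazard measure $\Lambda(du)=\mu(du)/\bar F(u)$.

Let $Y_i(u)=I(X_{l,i}\ge s_l,\ l\in S)$ and $R(u)=\sum_iY_i(u)$. Let $\widehat\Lambda$ put mass $1/R(u)$ at each observed pattern $u$ of each patient. Define $\widehat\mu$, together with an estimator $\widehat F$ of $\bar F$, by
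$$\widehat F(u)=1+\int_{v\prec u}\sigma(v)\,\widehat\mu(dv),\qquad\widehat\mu(du)=\widehat F(u)\,\widehat\Lambda(du).\tag{2}$$
If $v\prec u$, the largest time in $v$ is smaller than the largest time in $u$. Hence (2) is solved by one pass through the observed patterns, sorted by largest time. The proposed estimator is
$$\widehat\pi=\iint k(u,u')\,\widehat\mu_+^{(t)}(du)\,\widehat\mu_+^{(c)}(du').\tag{3}$$

**Remark 1.** The function $\widehat F$ is the Volterra estimator of the joint survival function. It is attributed to Bickel, analysed for $L=2$ in [14], and extended to general $L$ in [15]. Parner and Overgaard [16] estimate win probabilities for two endpoints by plugging in estimated event-time distributions. Our contribution is the analysis of (3) where $G$ vanishes, with the matching lower bound. Without censoring, (3) gives the ordinary proportions of pairs won.

### 2.2 The effect of positive equivalence margins

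An event within $\zeta_l$ of the horizon rarely changes a comparison. To quantify this, define
$$w_l(s)=\begin{cases}1,&s<\tau-\zeta_l,\\ (\tau-s)/\tau,&\tau-\zeta_l\le s<\tau.\end{cases}$$
A measurable function $w$ from patterns to $(0,1]$ is an *envelope* with constant $M$ if $w(u)\le w(v)$ whenever $v\prec u$, and
$$\begin{gathered}\int|k(u,u')|\,\mu_+^{(c)}(du')\le Mw(u),\qquad\int|k(u,u')|\,\mu_+^{(t)}(du)\le Mw(u'),\\ \iint\frac{|k(u,u')|^2}{w(u)w(u')}\,\mu^{(t)}(du)\,\mu^{(c)}(du')\le M.\end{gathered}\tag{4}$$

**Lemma 1.** *The following are envelopes. The constant $M$ depends only on $L$ in (i), and only on $L,\lambda,\tau$ in (ii) and (iii).*

*(i) $w\equiv1$, for arbitrary event-time laws.*

*(ii) $w_{\min}(u)=\min_{l\in S}w_l(s_l)$, if in both arms each $T_l$ has density at most $\lambda$ on $(0,\tau)$ and each pair $(T_l,T_m)$, $l\ne m$, has density at most $\lambda$ off the diagonal of $(0,\tau)^2$.*

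*(iii) $w_{\rm prod}(u)=\prod_{l\in S}w_l(s_l)$, if in both arms each $T_S$ has density at most $\lambda$ on $(0,\tau)^S$.*

Case (ii) allows endpoints to coincide, as overall and progression-free survival do.

### 2.3 The optimal rate of estimation

For an envelope $w$, let $\rho=\inf\{r>0:\Phi(r)\le1\}$, where
$$\Phi(r)=\sum_{a\in\{t,c\}}\int\min\left\{\frac{w(u)}{r},\ \frac{w(u)^2}{N_aG^{(a)}(u)\,r^2}\right\}\mu^{(a)}(du)\tag{5}$$
and $1/0=\infty$. The second term in the minimum is the variance cost of weighting a pattern. The first is the cost of failing to observe it.

Let $\mathcal P(\lambda,\kappa)$ be the set of pairs of event-time laws satisfying (A2) and the condition in Lemma 1(iii). Let $\Phi^*$ and $\rho^*$ be obtained from (5) by taking $w=w_{\rm prod}$ and replacing each $\mu^{(a)}$ by Lebesgue measure on every $(0,\tau)^S$.

**Theorem 1.** *Assume (A1) and (A2), and let $\eta>0$. The following hold for all sample sizes and all joint censoring laws.*

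*(a) If $w$ is an envelope with constant $M$, then $P(|\widehat\pi-\pi|>K\rho)\le\eta$, where $K=K(\eta,L,\kappa,M)$.*

*(b) Let $\lambda>0$, $\kappa\in(0,1)$ and $\max_l\zeta_l\le\tau/2$. There are positive constants $K=K(\eta,L,\kappa,\lambda,\tau)$ and $c_0=c_0(L,\kappa,\lambda,\tau)$ such that*
$$\sup_{\mathcal P(\lambda,\kappa)}P(|\widehat\pi-\pi|>K\rho^*)\le\eta,\qquad\inf_{\widetilde\vartheta}\sup_{\mathcal P(\lambda,\kappa)}P(|\widetilde\vartheta-\vartheta|\ge c_0\rho^*)\ge\frac14 .$$
*Here $\vartheta$ is any of $NB$, $\log WR$ and $\log WO$. The infimum is over all estimators, including those that know the censoring laws and every patient's censoring times.*

Thus $\rho^*$ is the minimax rate for $\pi$ and for the net benefit. One estimator attains it, with constants that do not depend on the censoring laws or the margins.

## 3 Inference Procedure based on the Proposed Win Statistics Estimators

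Put $z^{(t)}(u)=\int k(u,u')\,\mu_+^{(c)}(du')$ and $z^{(c)}(u')=\int k(u,u')\,\mu_+^{(t)}(du)$. In each arm, let $b$ be the bounded solution of
$$b(v)=z(v)+\sigma(v)\int_{u\succ v}b(u)\,\Lambda(du),\tag{6}$$
which is constructed in Section S5. For patient $i$, define
$$\varphi_i=\sum_{u\text{ observed in }i}\frac{b(u)}{G(u)}-\int\frac{b(u)Y_i(u)}{\bar F(u)G(u)}\,\mu(du).$$
Let $\widehat\pi^\dagger$ be the estimator (3) computed from $\lfloor N_a/2\rfloor$ patients drawn without replacement from each arm.

**Theorem 2.** *Fix the horizon, the margins, and laws satisfying (A1) and (A2). Let $N\to\infty$ with $N_a/N\to p_a\in(0,1)$. Suppose that, for some envelope $w$,*
$$J=\sum_a\int\frac{w(u)^2}{G^{(a)}(u)}\,\mu^{(a)}(du)<\infty.\tag{7}$$
*Then the $\varphi_i^{(a)}$ have mean zero and finite variance, and*
$$\widehat\pi-\pi=\sum_a\frac1{N_a}\sum_{i=1}^{N_a}\varphi_i^{(a)}+o_P(N^{-1/2}).\tag{8}$$
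*Hence $\sqrt N(\widehat\pi-\pi)$ converges weakly to $\mathcal N(0,\Sigma)$, where $\Sigma=\sum_ap_a^{-1}\operatorname{Var}(\varphi^{(a)})$. The conditional law of $\sqrt N(\widehat\pi^\dagger-\widehat\pi)$ given the data converges in probability to the same limit. The matrix $\Sigma$ dominates the limiting covariance of the uncensored pairwise estimator.*

Write $NB$, $\log WR$ or $\log WO$ as $\psi(\pi)$. Suppose that $\psi$ is smooth near $\pi$ and $\dot\psi^{\top}\Sigma\dot\psi>0$. By the last assertion of the theorem, the latter holds whenever the uncensored problem is nondegenerate. Let $\widehat q$ be the conditional $(1-\alpha)$ quantile of $|\psi(\widehat\pi^\dagger)-\psi(\widehat\pi)|$. By the delta method,
$$\left[\psi(\widehat\pi)-\widehat q,\ \psi(\widehat\pi)+\widehat q\right]$$
has asymptotic coverage $1-\alpha$. Dividing $\widehat q$ by the standard normal $(1-\alpha/2)$ quantile gives a consistent standard error for testing.

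**Remark 2.** If $P(\min_lC_l\ge\tau)>0$ in both arms, (7) holds with $w\equiv1$ and no density assumption. Subject to (A2), Theorem 2 therefore covers the setting of [4]. With $w\equiv1$, the proofs of Theorems 1(a) and 2 use only that $h$ is a bounded measurable function of the truncated times. They apply to any comparison rule of that kind.

Condition (7) is sharp in the following sense.

**Corollary 1.** *In the setting of Theorem 1(b), fix the margins and the censoring laws, and let $N_t\asymp N_c$. Some estimator of $\pi$ has error $O_P(N^{-1/2})$ uniformly over $\mathcal P(\lambda,\kappa)$ if and only if*
$$J^*=\sum_a\sum_{S\neq\emptyset}\int_{(0,\tau)^S}\frac{\prod_{l\in S}w_l(s_l)^2}{G^{(a)}(S,s)}\,ds<\infty .$$
*In that case (7) holds throughout $\mathcal P(\lambda,\kappa)$.*

## 4 Examples

In this section the margins are fixed and at most $\tau/2$, and $N_a/N\to p_a\in(0,1)$.

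**Positively dependent censoring times.** Put $G_l(s)=P(C_l\ge s)$, and suppose $G(S,s)\ge\prod_{l\in S}G_l(s_l)$. This holds for common censoring, for independent censoring times, and for a shared cut-off combined with independent endpoint-specific dropout. The integrals in $J^*$ are then bounded by products of those for single endpoints. Thus $J^*<\infty$ exactly when
$$\int_0^\tau \frac{w_l(s)^2}{G_l(s)}\,ds<\infty\quad\text{for every endpoint in both arms.}$$
If $G_l(\tau-x)\asymp x^{\alpha_l}$, the condition is $\alpha_l<1$ when $\zeta_l=0$, and $\alpha_l<3$ when $\zeta_l>0$. A positive margin gives the factor $(\tau-s)^2$ that also appears for the restricted mean survival time [10].

Uniform accrual, with $\tau$ equal to the study duration, has $\alpha_l=1$. Root-$N$ estimation over $\mathcal P(\lambda,\kappa)$ is then possible if and only if every margin is positive.

**Overall and progression-free survival.** Suppose all margins are positive and the conditions of Lemma 1(ii) hold. Then $w_{\min}(u)$ is at most a constant times $\tau-\max_ls_l$, and $G(u)\ge P(\min_lC_l\ge\max_ls_l)$. The largest time in a pattern is one of the $T_l$, which have bounded densities. Theorem 2 therefore applies if
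$$\int_0^\tau\frac{(\tau-s)^2}{P(\min_lC_l\ge s)}\,ds<\infty$$
in both arms. The time $\min_lC_l$ need not be observed.

**Inducing common censoring.** The simulations in [4], where positivity holds, show a modest loss from this device. At the end of follow-up it can change the rate.

**Corollary 2.** *In both arms let $C_1,\dots,C_L$ be independent and uniform on $(0,\tau)$. Up to constants, the minimax rate over $\mathcal P(\lambda,\kappa)$ satisfies:*

| Margins | Original data | All endpoints censored at $\min_lC_l$ |
|---|---|---|
| All zero | at most $N^{-1/2}(\log N)^{L/2}$ | at least $N^{-1/(L+1)}$ |
| All positive | at most $N^{-1/2}$ | at least $N^{-2/(L+1)}$ |

The loss is a power of $N$ for $L\ge2$ with zero margins, and for $L\ge4$ with positive margins.

## 5 Discussion

Under (A1) and (A2), inference for win statistics with margins needs neither common censoring nor follow-up to the horizon. For bounded joint densities and margins at most $\tau/2$, the quantity $\rho^*$ shows how the margins and the joint censoring law determine the attainable rate.

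The results have limits. Condition (A2) is not required by the estimator in [4]. Unlike [5–7], we do not allow censoring to depend on covariates. Our optimality statement concerns rates, and we do not claim that $\Sigma$ is the efficiency bound. The constants grow quickly with $L$, and we give no limit law when $J=\infty$. The measure $\widehat\mu$ is signed, so $\widehat\pi$ can leave the set of possible win probabilities. Projecting it onto that convex set cannot increase its error. We have not studied finite-sample performance by simulation.

## Supplementary Material

Within one arm, write $n$ for the sample size and $H=\bar FG$, so that $\kappa G\le H\le G$. The total variation of a measure is denoted by $\|\cdot\|$. Constants $K$ may change from line to line. They depend only on $L,\kappa,M$, and on $\lambda,\tau$ where densities are assumed.

In the proof of Theorem 1, every $O_P$ bound comes from Markov's inequality and is uniform in the laws and sample sizes. We often use that a nonnegative variable is $O_P(r)$, or $o_P(r)$, if a conditional expectation of it is.

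### S1 Envelopes

*Proof of Lemma 1.* All three functions are monotone as required, since each $w_l$ is nonincreasing and at most one. Part (i) follows from $|k|\le4^L$ and $\|\mu_+\|\le2^L$.

Call $l\in S$ *late* in $u=(S,s)$ if $s_l\ge\tau-\zeta_l$, and put $I_l(s_l)=[s_l-\zeta_l,\tau-\zeta_l)$. Neither a late time nor $\infty$ can lose on endpoint $l$. They win against $y'_l<s_l-\zeta_l$ and $y_l'<\tau-\zeta_l$, respectively. Replacing $\infty$ by $s_l$ therefore leaves $h$ unchanged unless $y_l'\in I_l(s_l)$. For $u'=(S',s')$, it follows that
$$k(u,u')\ne0\text{ and }l\text{ late in }u\quad\Longrightarrow\quad l\in S'\text{ and }s'_l\in I_l(s_l).\tag{9}$$
The same holds with $u,u'$ exchanged. The interval $I_l(s_l)$ has length $\tau w_l(s_l)$ and contains no time that is late for endpoint $l$.

*Part (iii).* Let $\nu$ be Lebesgue measure on $(0,\tau)$ plus a unit mass at $\infty$, and set $w_l(\infty)=1$. Then $\mu_+\le\max(1,\lambda)\nu^{\otimes L}$. Also $|k|\le4^L\prod_l\chi_l$, where $\chi_l(s,s')$ indicates that coordinate $l$ meets the constraints in (9) and in its mirror image. We have
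$$\int\chi_l(s,s')\,\nu(ds')\le(1+\tau)w_l(s),\qquad\iint\frac{\chi_l(s,s')}{w_l(s)w_l(s')}\,d\nu\,d\nu\le(1+\tau)^2+2\tau^2.$$
Multiplying over $l$ gives (4).

*Part (ii).* If $u$ has a late coordinate, apply (9) to the one attaining $w_{\min}(u)$ and use the marginal density bound. Otherwise $w_{\min}(u)=1$. This gives the first inequality in (4), and the second is symmetric. These two also bound the part of the double integral where $u$ or $u'$ has no late coordinate.

On the remaining part, let $l$ and $m$ attain the minima for $u$ and $u'$. By (9), $l\ne m$ wherever $k\neq0$. Writing $T,T'$ for the two arms, it suffices to bound
$$E\left[\frac{I\{T_l,T_m'\text{ late},\ T_l'\in I_l(T_l),\ T_m\in I_m(T_m')\}}{(\tau-T_l)(\tau-T'_m)}\right].$$
By symmetry assume $\zeta_m\le\zeta_l$. On this event $T_l'<\tau-\zeta_l\le T_m'$, so the off-diagonal density bound applies to $(T_l',T_m')$. Integrating over $T'_l$ bounds the expectation by
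$$\lambda\int_0^\tau\frac{P\{T_m\in I_m(s')\}}{\tau-s'}\,ds'\le\lambda^2\tau.\qquad\blacksquare$$

### S2 Bounds with a known censoring distribution

Let $m_i$ put mass $1/G(u)$ at each observed pattern of patient $i$. Then $Em_i=I(G>0)\mu$. Define
$$\mu^\circ=\frac1n\sum_im_i,\qquad\Lambda^\circ=\mu^\circ/\bar F.$$
For $\varepsilon>0$, let $A=\{w\le\varepsilon nG\}$ in each arm, and put $B(\varepsilon)=\sum_a\int_{A^c}w\,d\mu^{(a)}$. We may assume $\rho>0$, since otherwise there are no events before $\tau$. For $\varepsilon=\rho$, the inequality $\Phi(\rho)\le1$ gives
$$B(\rho)\le\rho,\qquad\int_A\frac{w^2}{nG}\,d\mu\le\rho^2,\qquad\int w\min\{1,(nG)^{-1/2}\}\,d\mu\le K\rho.\tag{10}$$
The third bound follows from the first two by the Cauchy–Schwarz inequality.

**Lemma 2.** *(a) If $|g|\le w$, then $E|n^{-1}\sum_i\int g\,d(m_i-\mu)|\le K\rho$. The sum may run over any fixed subset of the patients.*

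*(b) Let a kernel $q$ satisfy (4) for two arms, possibly equal, of sizes $n,n'$. Put $U_{ij}=\iint q\,d(m_i-\mu)\,d(m'_j-\mu')$. Then, for every $\varepsilon>0$,*
$$E\Big|\frac1{nn'}\sum U_{ij}\Big|\le K\{\varepsilon+B(\varepsilon)\},$$
*where the sum runs over pairs of distinct patients.*

*Proof.* (a) Take $\varepsilon=\rho$. The part over $A$ is centred. A patient has at most $2^L$ patterns, so its variance is at most $2^L\int_Aw^2/(nG)\,d\mu$. The part over $A^c$ has mean absolute value at most $2B(\rho)$. Now use (10).

(b) The part outside $A\times A'$ has mean absolute value at most $KB(\varepsilon)$, by the first two inequalities in (4). Restricted to $A\times A'$, the variable $U_{ij}$ has mean zero given either patient, and
$$E|U_{ij}|^2\le4^L\iint_{A\times A'}\frac{|q|^2}{GG'}\,d\mu\,d\mu'\le K\varepsilon^2nn'$$
by the third inequality. Terms from different unordered pairs are uncorrelated, so this part of the average has second moment at most $K\varepsilon^2$. $\blacksquare$

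### S3 The upper bound

Put $Q(u)=R(u)/\{nH(u)\}$, so that $\widehat\Lambda=\Lambda^\circ/Q$. Given the data of a patient with observed pattern $u$, the count $R(u)-1$ is binomial with parameters $n-1$ and $H(u)$. Under this conditioning,
$$EQ^{-1}=1-(1-H)^n\le1,\qquad EQ\le1+(nH)^{-1}.$$
Since $(Q^{-1}-1)^2=(Q+Q^{-1}-2)/Q$, the Cauchy–Schwarz inequality gives
$$E(Q+Q^{-1}-2)\le(nH)^{-1},\qquad E|Q^{-1}-1|\le\min\{2,(nH)^{-1/2}\}.\tag{11}$$
Consequently, as measures,
$$E\widehat\Lambda\le\Lambda,\qquad E\Lambda^\circ\le\Lambda\le\mu/\kappa,\qquad E|\widehat\Lambda-\Lambda^\circ|\le K\min\{1,(nG)^{-1/2}\}\,\mu.\tag{12}$$
The discrete Gronwall inequality, applied to (2) with patterns sorted by largest time, gives
$$\sup|\widehat F|\le\Theta:=e^{\|\widehat\Lambda\|}=O_P(1).$$

The next lemma is the main step. It shows that not knowing $G$ costs only $O_P(\rho)$ in weighted total variation.

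**Lemma 3.** *Let $D=|\widehat\mu-\mu^\circ|$. Then $\int w\,dD=O_P(\rho)$. Under the assumptions of Theorem 2, moreover, $\int g_Nw\,dD=o_P(N^{-1/2})$ for any uniformly bounded deterministic functions $g_N\ge0$ that tend to zero pointwise.*

*Proof.* Put $e=\widehat F-\bar F$ and $Z(u)=\int_{v\prec u}\sigma\,d(\mu^\circ-\mu)$. Then
$$\widehat\mu-\mu^\circ=\widehat F(\widehat\Lambda-\Lambda^\circ)+e\Lambda^\circ,\qquad e(u)=Z(u)+\int_{v\prec u}\sigma\,d(\widehat\mu-\mu^\circ).\tag{13}$$
Because $w(u)\le w(v)$ for $v\prec u$,
$$w(u)D(du)\le\Theta\,w(u)|\widehat\Lambda-\Lambda^\circ|(du)+w(u)|Z(u)|\Lambda^\circ(du)+\Big(\int_{v\prec u}w\,dD\Big)\Lambda^\circ(du).\tag{14}$$

Condition on a patient with observed pattern $u$. That patient has no pattern $v\prec u$, because two patterns of one patient agree on shared coordinates. The patient's contribution to $Z(u)$ is therefore $\{1-\bar F(u)\}/n$. For the other patients, apply Lemma 2(a) to $g(v)=w(u)\sigma(v)I(v\prec u)$, which satisfies $|g|\le w$. We obtain
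$$E(w|Z|\Lambda^\circ)\le K(\rho+w/n)\,\mu.\tag{15}$$

Gronwall's inequality in (14) gives
$$\int w\,dD\le e^{\|\Lambda^\circ\|}\Big(\Theta\int w\,d|\widehat\Lambda-\Lambda^\circ|+\int w|Z|\,d\Lambda^\circ\Big).$$
This is $O_P(\rho)$ by (10), (12) and (15), since $1/n\le\min\{1,(nG)^{-1/2}\}$.

Under (7), $\rho=O(N^{-1/2})$ and $wG^{-1/2}$ is $\mu$-integrable. Multiply (14) by $g_N$ and integrate. By (12), (15) and the first assertion, the result is
$$O_P\Big\{N^{-1/2}\int g_N(1+wG^{-1/2})\,d\mu\Big\}.$$
Dominated convergence finishes the proof. $\blacksquare$

*Proof of Theorem 1(a).* Use a prime for the control arm, and let $\pi^\circ=\iint k\,d\mu_+^\circ\,d\mu_+^{\circ\prime}$. The difference $\pi^\circ-\pi$ consists of two linear terms, with integrands bounded by $Mw$, and one bilinear term. Lemma 2 with $\varepsilon=\rho$ gives $E|\pi^\circ-\pi|\le K\rho$.

Next, $|\widehat\mu'|\le\Theta'\widehat\Lambda'$ and $\Theta'\ge1$, so
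$$|\widehat\pi-\pi^\circ|\le\Theta'\iint|k|\,dD\,d\widehat\Lambda'_++\iint|k|\,d\mu_+^\circ\,dD'.$$
Given the treatment arm, the first double integral has mean at most $K\int w\,dD$, by (4) and (12). Given the control arm, the second has mean at most $K\int w\,dD'$. Both are $O_P(\rho)$ by Lemma 3. $\blacksquare$

On $\mathcal P(\lambda,\kappa)$ with $w=w_{\rm prod}$, we have $\Phi\le\lambda\Phi^*$. Also $\Phi^*(xr)\le\Phi^*(r)/x$ for $x\ge1$. Hence $\rho\le\max(1,\lambda)\rho^*$, which proves the upper bound in Theorem 1(b).

### S4 The lower bound and the corollaries

*Proof of the lower bound in Theorem 1(b).* Take $w=w_{\rm prod}$. Since $\Phi^*(\rho^*)=1$, some arm and some set $S$ contribute at least $2^{-L-1}$ to this sum. By symmetry, suppose that it is the treatment arm. On $(0,\tau)^S$, put
$$g_0=\min\{1,\ w/(nG\rho^*)\}.$$
The contribution in question equals $\int g_0w\,ds/\rho^*$, so
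$$\int g_0w\,ds\ge2^{-L-1}\rho^*,\qquad n\int g_0^2G\,ds\le\frac1{\rho^*}\int g_0w\,ds\le1.\tag{16}$$

*The baseline law.* Under $P_0$, endpoints outside $S$ equal $\infty$. Those in $S$ are independent, have density $\lambda_0$ on $(0,\tau)$, and otherwise equal $\infty$. Choose $\lambda_0>0$ with
$$\lambda_0\le\min\{1,\lambda/2,1/(4\tau)\},\qquad(1-\lambda_0\tau)^L>\kappa.$$
The control arm has law $P_0$ throughout.

Against a control patient, let $a_l(s)$ be the probability that time $s$ ties on endpoint $l$. Let $d_l(s)$ be its win probability minus its loss probability on that endpoint. For $y$ equal to $\infty$ off $S$,
$$f(y):=E(h_t-h_c)(y,T^{(c)})=\sum_{l\in S}d_l(y_l)\prod_{j\in S,\,j<l}a_j(y_j).$$
Only the term with $l=m:=\max S$ involves every coordinate in $S$. Therefore
$$\Delta_{(S,s)}f=\{d_m(s_m)-d_m(\infty)\}\prod_{j\in S,\,j<m}\{a_j(s_j)-a_j(\infty)\}.$$
A factor at a late time $s_l$ has absolute value $\lambda_0(\tau-s_l)$, because $\zeta_l\le\tau/2$ implies $I_l(s_l)\subset[0,\tau)$. At any other time, $a_l(s_l)\le1/4$ and $d_l(s_l)\le-1/2$, whereas $a_l(\infty)\ge3/4$ and $d_l(\infty)\ge0$. Thus
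$$|\Delta_{(S,s)}f|\ge(\lambda_0\tau)^Lw(S,s).\tag{17}$$

*The alternative law.* Let $g=g_0\operatorname{sign}(\Delta f)$, write $\epsilon_x$ for the unit mass at $x$, and set
$$P_1=P_0+\gamma\int_{(0,\tau)^S}g(s)\bigotimes_{l\in S}(\epsilon_{s_l}-\epsilon_\infty)\,ds.$$
The perturbation has total mass zero. On the face where exactly the coordinates in $U\subseteq S$ are finite, its density is $\pm\gamma\int g\,ds_{S\setminus U}$. The density of $P_0$ there is at least $\lambda_0^L(3/4)^L$. For small $\gamma=\gamma(L,\kappa,\lambda,\tau)>0$, it follows that $1/2\le dP_1/dP_0\le2$ and $(P_1,P_0)\in\mathcal P(\lambda,\kappa)$.

With treatment law $P_0$, all three parameters $\vartheta$ are zero. With $P_1$, (16) and (17) give
$$NB=\gamma\int g\,\Delta f\,ds\ge2c_0\rho^*$$
for a constant $c_0>0$. Both $\log WR$ and $\log WO$ are at least $NB$ when $NB\ge0$.

*Distance between the experiments.* Reveal $C$. The data are then determined by the coordinatewise map that sends $T_l$ to $\infty$ if $T_l>C_l$ and leaves it unchanged otherwise. This map preserves $\epsilon_{s_l}-\epsilon_\infty$ if $s_l\le C_l$, and sends it to zero otherwise. The perturbation of the observed law thus has the same form as before, with $g(s)$ replaced by $g(s)I(s\le C_S)$.

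On its support, the baseline observed density is still at least $\lambda_0^L(3/4)^L$. Apply the Cauchy–Schwarz inequality on each face and average over $C$. The $\chi^2$ divergence for one patient is at most
$$K\gamma^2\int g^2G\,ds\le K\gamma^2/n.$$
For small $\gamma$, the Kullback–Leibler divergence of the whole sample is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Every test between the two laws therefore errs with probability at least $1/4$ under one of them. Applying this to the test $I(\widetilde\vartheta\ge c_0\rho^*)$ proves the claim. $\blacksquare$

*Proof of Corollary 1.* If $J^*<\infty$, then $(\rho^*)^2\le J^*/\min_aN_a$ and $J\le\lambda J^*$. Conversely, a uniformly root-$N$ estimator forces $\rho^*\le xN^{-1/2}$ for some $x$ and all large $N$, by Theorem 1(b). Then $\Phi^*(xN^{-1/2})\le1$, and Fatou's lemma gives $J^*\le x^2$. $\blacksquare$

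*Proof of Corollary 2.* For the original data, $G(S,s)=\prod_{l\in S}(1-s_l/\tau)$. Positive margins give $J^*<\infty$. With zero margins, $w\equiv1$ and
$$\int_{G<1/N}ds\le N^{-1/2}\int G^{-1/2}ds\le KN^{-1/2},\qquad\int_{G\ge1/N}\frac{ds}{G}\le K(\log N)^L.$$
Splitting $\Phi^*$ accordingly gives $\rho^*=O\{N^{-1/2}(\log N)^{L/2}\}$.

After inducing common censoring, $G(\{1\},\tau-x)=(x/\tau)^L$. Also $w_1(\tau-x)\ge(x/\tau)^j$, with $j=0$ for zero margins and $j=1$ for positive margins. Put $x_0=N^{-1/(L+1)}$ and keep only $S=\{1\}$ and $x\in[x_0/2,x_0]$. This bounds $\Phi^*(r)$ below by a constant times
$$\min\{x_0^{j+1}/r,\ (x_0^{j+1}/r)^2\}.$$
Hence $\rho^*$ is at least a constant times $x_0^{j+1}$. $\blacksquare$

### S5 First order representation

*Proof of Theorem 2.* Put $r=N^{-1/2}$. By (7), $G>0$ holds $\mu$-almost everywhere, and
$$B(\varepsilon)\le\sum_a\frac1{\varepsilon N_a}\int_{w/G>\varepsilon N_a}\frac{w^2}{G}\,d\mu^{(a)}.$$
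Thus $B(xr)=o(r)$ for every fixed $x>0$. We can therefore fix a sequence $\varepsilon=o(r)$ with $B(\varepsilon)=o(r)$, and we use the corresponding sets $A$. The bound in Lemma 2(b) is now $o(r)$.

Rectangles can be covered by finitely many $L^1(\mu)$ brackets of any given size. The law of large numbers at the bracket ends shows that, for each bounded $g$,
$$\sup_{\mathcal R}\Big|\int_{\mathcal R}g\,d(\mu^\circ-\mu)\Big|=o_P(1),\tag{18}$$
where $\mathcal R$ ranges over rectangles in the sets $(0,\tau)^S$. In particular, $\sup|Z|=o_P(1)$. By (12), (13) and Gronwall's inequality,
$$\sup|e|\le \exp(\|\Lambda^\circ\|)\big(\sup|Z|+\Theta\|\widehat\Lambda-\Lambda^\circ\|\big)=o_P(1).\tag{19}$$

*Step 1: reduction to one arm.* By (1) and (3),
$$\widehat\pi-\pi=\sum_a\int z^{(a)}d(\widehat\mu^{(a)}-\mu^{(a)})+\iint k\,d(\widehat\mu-\mu)\,d(\widehat\mu'-\mu').$$
Split the last product measure as
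$$(\widehat\mu-\mu^\circ)\otimes(\widehat\mu'-\mu')+(\mu^\circ-\mu)\otimes(\widehat\mu'-\mu^{\circ\prime})+(\mu^\circ-\mu)\otimes(\mu^{\circ\prime}-\mu').$$
The third part contributes $o_P(r)$ by Lemma 2(b). For the first, (13) gives
$$\Big|\int k(u,\cdot)\,d(\widehat\mu'-\mu')\Big|\le\Theta'V_1(u)+\sup|e'|\,V_2(u),$$
where
$$V_1(u)=\int|k(u,\cdot)|\,d|\widehat\Lambda'-\Lambda^{\circ\prime}|+\Big|\int k(u,\cdot)\,d(\mu^{\circ\prime}-\mu')\Big|,\qquad V_2(u)=\int|k(u,\cdot)|\,d\Lambda^{\circ\prime}.$$
Both have mean at most $Kw(u)$. Moreover $EV_1(u)\to0$ for every $u$, by (12) and the law of large numbers in $L^1$.

Condition on the treatment arm and apply Lemma 3 with $g_N=EV_1/w$. This gives $\int V_1\,dD=o_P(r)$ and $\int V_2\,dD=O_P(r)$. By (19), the first part contributes $o_P(r)$. The second part is handled in the same way with the arms exchanged, using only the last term of $V_1$.

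*Step 2: an exact identity.* Iterate (6). The $j$th term integrates over chains $v\prec u_1\prec\dots\prec u_j$. Their largest times increase strictly, and $|z(u_j)|\le Mw(v)$. The term is therefore bounded by $Mw(v)\|\Lambda\|^j/j!$. The series converges to a solution with $|b|\le Kw$, and the same factorial bound gives uniqueness.

By (6) and Fubini's theorem,
$$\int z\,d(\widehat\mu-\mu)=\int b\,d(\widehat\mu-\mu)-\int be\,d\Lambda=\int b\widehat F\,d(\widehat\Lambda-\Lambda).$$
Expanding the right side gives
$$\int b\,d(\mu^\circ-\mu)+\int b(Q^{-1}-1)\,d\mu^\circ+\int be\,d(\widehat\Lambda-\Lambda^\circ)+\int be\,d(\Lambda^\circ-\Lambda).\tag{20}$$
The third term is $o_P(r)$ by (10), (12) and (19).

*Step 3: the fourth term of (20).* By (13), it equals
$$\int bZ\,d(\Lambda^\circ-\Lambda)+\int\sigma\beta\,d(\widehat\mu-\mu^\circ),\qquad\beta(v)=\int_{u\succ v}b\,d(\Lambda^\circ-\Lambda).$$
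The first integral is $n^{-2}\sum_{i,j}U_{ij}$ for the kernel
$$q(u,v)=I(v\prec u)\sigma(v)b(u)/\bar F(u).$$
Since $|q|\le K\min\{w(u),w(v)\}$, Lemma 2(b) applies, and the terms with $i\ne j$ contribute $o_P(r)$. No two patterns of one patient are ordered by $\prec$, so $\iint q\,dm_i\,dm_i=0$. Hence $E|U_{ii}|\le K$, and the diagonal contributes $O_P(1/n)$.

For the second integral, $\sup|\beta|=o_P(1)$ by (18), and $|\beta|\le K(\|\Lambda^\circ\|+\|\Lambda\|)w$. Choose $x_N\to0$ so slowly that $\sup|\beta|/x_N=o_P(1)$. The integral is bounded by
$$\frac{\sup|\beta|}{x_N}\int w\,dD+O_P(1)\int I(w<x_N)\,w\,dD,$$
which is $o_P(r)$ by Lemma 3.

*Step 4: the second term of (20).* Its part over $A^c$ has mean absolute value at most $KB(\varepsilon)$, by (11). On $A$, replace $Q^{-1}-1$ by $1-Q$. By (11), the mean absolute error is at most $K\int_Aw/(nG)\,d\mu\le K\varepsilon$. Next,
$$\int_Ab(Q-1)\,d(\mu^\circ-\mu)=\frac1{n^2}\sum_{i,j}W_{ij},\qquad W_{ij}=\int_Ab\Big(\frac{Y_j}{H}-1\Big)d(m_i-\mu).$$
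For $i\ne j$, the variable $W_{ij}$ has mean zero given either patient. The off-diagonal and diagonal terms satisfy
$$E|W_{ij}|^2\le K\int_A\frac{w^2}{G^2}\,d\mu\le K\varepsilon^2n^2,\qquad E|W_{ii}|\le K\int_A\frac wG\,d\mu\le K\varepsilon n.$$
The normalized double sum is therefore $O_P(\varepsilon)$. Finally, $E|\int_{A^c}b(Q-1)\,d\mu|\le KB(\varepsilon)$, because $EQ(u)=1$ unconditionally. Altogether,
$$\int b(Q^{-1}-1)\,d\mu^\circ=-\int b(Q-1)\,d\mu+o_P(r).$$
Thus (20) equals
$$\int b\,d\mu^\circ-\int bQ\,d\mu+o_P(r)=\frac1n\sum_i\varphi_i+o_P(r),$$
which proves (8). Both terms of $\varphi_i$ have mean $\int b\,d\mu$. By the Cauchy–Schwarz inequality, both have second moment at most $KJ$. The central limit theorem gives the normal limit.

*Step 5: the covariance bound.* Use the identity
$$I(T_l\ge s_l,\ l\in S)=1+\sum_{v\prec u}\sigma(v),$$
where the sum runs over the patient's patterns. Together with (6), it shows that $E(\varphi\mid T)$ equals $\sum_vz(v)$ plus a constant. By Möbius inversion, in the treatment arm this is $E\{h(T,T^{(c)})\mid T\}-\pi$, and similarly in the control arm. These are the influence functions of the uncensored pairwise estimator. Since $\operatorname{Var}(\varphi)$ dominates $\operatorname{Var}\{E(\varphi\mid T)\}$, the covariance bound follows.

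*Step 6: half-sampling.* This is the usual argument for the jackknife histogram [17]. Unconditionally, the half-sample is an independent sample, so (8) applies to it. Up to $o_P(r)$, the difference $\widehat\pi^\dagger-\widehat\pi$ is the sum over the arms of the half-sample mean of the $\varphi_i$ minus their full-sample mean.

We use the finite-population central limit theorem [18]: if
$$\max_i(x_i-\bar x)^2\Big/\sum_i(x_i-\bar x)^2\to0,$$
then the standardized mean of a simple random sample of size $\lfloor n/2\rfloor$ from $x_1,\dots,x_n$ is asymptotically standard normal. Since $E|\varphi|^2<\infty$, this condition holds almost surely for every linear combination of $\varphi$ with positive variance. Combinations with zero variance vanish almost surely.

In each arm, the conditional covariance is $(1/\lfloor n/2\rfloor-1/n)$ times the sample covariance of the $\varphi_i$. This equals $\{\operatorname{Var}(\varphi)+o(1)\}/n$ almost surely. The Cramér–Wold device completes the proof. $\blacksquare$

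## References

1. Pocock SJ, Ariti CA, Collier TJ, Wang D. The win ratio: a new approach to the analysis of composite endpoints in clinical trials based on clinical priorities. *Eur Heart J* 2012;33:176–182.
2. Buyse M. Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. *Stat Med* 2010;29:3245–3257.
3. Brunner E, Vandemeulebroecke M, Mütze T. Win odds: an adaptation of the win ratio to include ties. *Stat Med* 2021;40:3367–3384.
4. Cui Y, Huang B, Dong G, Uozumi R, Tian L. An IPCW adjusted win statistics approach in clinical trials incorporating equivalence margins to define ties. arXiv:2506.03050, 2025.
5. Fang X, Li F. Making censored pairs count: conditional tie weighting for win statistics with hierarchical survival endpoints. arXiv:2605.26507, 2026.
6. Fang X, Li F. Doubly robust win statistics for hierarchical survival endpoints in individual- and cluster-randomized trials. arXiv:2611.05853, 2026.
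7. Li Z. Semiparametric inference for marginal win odds with censored time-to-event outcomes. arXiv:2611.14785, 2026.
8. Gill RD. Large sample behaviour of the product-limit estimator on the whole line. *Ann Statist* 1983;11:49–58.
9. Stute W. The central limit theorem under random censorship. *Ann Statist* 1995;23:422–439.
10. Tian L, Jin H, Uno H, et al. On the empirical choice of the time window for restricted mean survival time. *Biometrics* 2020;76:1157–1166.
11. De Backer M, Legrand C, Péron J, Lambert A, Buyse M. On the use of extreme value tail modeling for generalized pairwise comparisons with censored outcomes. *Pharm Stat* 2023;22:284–299.
12. Khan S, Tamer E. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 2010;78:2021–2042.
13. Mou W, Ding P, Wainwright MJ, Bartlett PL. Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240, 2023.
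14. Gill RD, van der Laan MJ, Wellner JA. Inefficient estimators of the bivariate survival function for three models. *Ann Inst H Poincaré Probab Statist* 1995;31:545–597.
15. Prentice RL, Zhao S. Nonparametric estimation of the multivariate survivor function: the multivariate Kaplan–Meier estimator. *Lifetime Data Anal* 2018;24:3–27.
16. Parner ET, Overgaard M. Estimation of win, loss probabilities, and win ratio based on right-censored event data. *Scand J Stat* 2025.
17. Wu CFJ. On the asymptotic properties of the jackknife histogram. *Ann Statist* 1990;18:1438–1452.
18. Hájek J. Limiting distributions in simple random sampling from a finite population. *Publ Math Inst Hungar Acad Sci* 1960;5:361–374.
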